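# Consistency of Weighted Kernel Deconvolution: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted kernel deconvolution estimator of Hazelton and Turlach is re-examined. Their main theorem asserts pointwise consistency, under mild conditions on the kernel and the densities, whenever $h\to0$ and $nh\to\infty$. It cannot be proved at that strength, because it is false. For normal measurement error and $h\log n\to0$, we show that the unpenalized estimator is inconsistent at almost every point where the target density is positive. We then give a short, self-contained proof of a corrected theorem. Under the original assumptions, and provided that the characteristic function of the error has no zeros, one further smoothing of the estimate makes it pointwise consistent. The unmodified estimator is pointwise consistent if, in addition, the kernel satisfies a mild tail condition and the bandwidth decreases slowly enough. For normal errors the bandwidth condition is met when $h\sqrt{\log n}\to\infty$. Both theorems hold with or without the sum constraint on the weights, and the corrected theorem extends to multivariate data.

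**Key words:** Bandwidth, Deconvolution, Fejér kernel, Jensen's formula, Pointwise consistency.

## 1 Introduction

This article concerns the large sample behaviour of a density estimator for contaminated data. The observations are $Y_j=X_j+Z_j$ for $j=1,\ldots,n$. All the $X_j$ and $Z_j$ are independent, the former with unknown density $f$ and the latter with known density $\eta$. Each observation therefore has density $g=f*\eta$.

Let $K$ be a symmetric density and put $K_h(x)=K(x/h)/h$. Hazelton and Turlach (2008) estimate $f$ by

$$\hat f_{\boldsymbol w}(x)=\frac1n\sum_{j=1}^n w_jK_h(x-Y_j),$$

using the weight vector $\hat{\boldsymbol w}$ that minimizes

$$Q(\boldsymbol w)=\|\hat f_{\boldsymbol w}*\eta-\breve g\|_2^2,\qquad\text{where}\quad \breve g(y)=\frac1n\sum_{j=1}^nK_h(y-Y_j).$$

The minimum is taken over non-negative weights, with or without the constraint that their mean $\bar w$ equals one. We treat both versions together. The $Y_j$ are almost surely distinct, in which case $Q$ is a strictly convex quadratic and has a unique minimizer. We write

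$$\mu=\frac1n\sum_{j=1}^n\hat w_j\delta_{Y_j},\qquad \hat f=\hat f_{\hat{\boldsymbol w}}=\mu*K_h,\qquad \psi_a(t)=\int e^{itx}a(x)\,dx .$$

Theorem 1 of Hazelton and Turlach, which we call *the original claim*, states that $\hat f(x)\xrightarrow{P}f(x)$ at every $x$ under three conditions.

(i) $K$ is bounded and continuous, and $\int u^2K(u)\,du<\infty$.

(ii) The bandwidths are deterministic, with $h\to0$ and $nh\to\infty$.

(iii) Both $f$ and $\eta$ are bounded and continuous, and $\int f^2/g<\infty$.

Their argument ends by dividing by $\psi_\eta$ and passing from convergence of characteristic functions to convergence of densities. Neither step is justified. The conditions allow $\psi_\eta$ to vanish on intervals, and convergence of characteristic functions gives only convergence in distribution. We show that the conclusion itself fails, so **the original claim has no proof at full strength**. What we prove in its place necessarily has extra hypotheses. We know of no other proof or earlier correction of the claim.

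Several of our tools are borrowed. Comparison of $\hat{\boldsymbol w}$ with the oracle weights $f(Y_j)/g(Y_j)$ is the idea of Hazelton and Turlach. Restricting Fourier inversion to a band of frequencies is the standard device of kernel deconvolution; see Stefanski and Carroll (1990) and Devroye (1989). Kent and Ruppert (2023) explain why deconvolving a density estimate is ill-posed, and prove $L^2$ consistency for a related estimator with a roughness penalty. The closest precedent for our main counterexample is Polyanskiy and Wu (2020). They bound the number of atoms of the nonparametric maximum likelihood estimator of a normal mixture by counting zeros of an analytic function, and we adapt their strategy to $Q$.

Section 2 gives two counterexamples, and section 3 the corrected theorem. Multivariate data are treated in section 4, and section 5 records what is left open. The two theorems are proved in the appendices, which can be read independently.

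## 2 Inconsistency of the Weighted Kernel Estimator

### 2.1 Failure of Identifiability

The quickest counterexample uses the classical fact that distinct characteristic functions can agree on an interval (Feller, 1971, Chapter XV). Consider the Fejér density

$$J(x)=\frac{1-\cos x}{\pi x^2},\qquad \psi_J(t)=\max(1-|t|,0). \tag{1}$$

Take $\eta=J$ and $f_\pm(x)=J(x)(1\pm\cos3x)$. The transforms of $f_+$ and $f_-$ both equal $\psi_J$ on $[-1,1]$. Hence both are densities, and both give

$$g(y)=J*J(y)=\frac{2(y-\sin y)}{\pi y^3}.$$

There are positive constants $c$ and $C$ with $g(y)\ge c/(1+y^2)$ and $f_\pm(y)\le C/(1+y^2)$, so (iii) holds for both targets. The data have the same distribution in the two cases, yet $f_+(0)=1/\pi$ and $f_-(0)=0$. No estimator can be consistent at the origin for both.

### 2.2 Normal Measurement Error

One might hope to rescue the claim by assuming that $\psi_\eta$ has no zeros. The next result shows that this is not enough.

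**Theorem 1:**
Assume that $K$ satisfies (i), that $\eta$ is a normal density with mean zero, and that the bandwidths are deterministic with $h\log n\to0$. Let $f$ be any density. Then, for every $R>0$,

$$\mathrm E\int_{-R}^R\min\{\hat f(x),1\}\,dx\to0. \tag{2}$$

Consequently, at almost every $x$ with $f(x)>0$, $\hat f(x)$ does not converge in probability to $f(x)$.

Appendix A contains the proof. With high probability only $O(\log n)$ observations in a given bounded interval receive positive weight. The estimate there consists of a few spikes, whose total width is $O(h\log n)$.

For a concrete case, let $f$, $\eta$ and $K$ all be standard normal and let $h=n^{-1/5}$. Then $\int f^2/g=2/\sqrt3$ and conditions (i)–(iii) hold, but the conclusion of the original claim fails at almost every $x$.

## 3 Consistency of the Weighted Kernel Estimator

### 3.1 A Corrected Theorem

The examples show that a correct statement needs both a condition on $\psi_\eta$ and sufficient smoothing. With $J$ as in (1), let $J_b(x)=J(x/b)/b$. We also use the norm of Wiener (1932),

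$$\|a\|_W=\sum_{k\in\mathbb Z}\ \sup_{k\le u\le k+1}|a(u)|.$$

**Theorem 2:**
Assume (i)–(iii), and that

(iv) $b=b_n\to0$ is a positive deterministic sequence with $V(b):=\int_{-1/b}^{1/b}|\psi_\eta(t)|^{-2}\,dt=o(nh)$.

Then the following hold at every $x$.

(a) $\hat f*J_b(x)\xrightarrow{P}f(x)$.

(b) If also $b/h\to0$ and $\|K\|_W<\infty$, then $\hat f(x)\xrightarrow{P}f(x)$.

Appendix B contains the proof. Part (a) needs only the variance of a sample mean and one application of the Cauchy–Schwarz inequality to a Fourier integral. We centre the estimates at $g*K_h$ rather than at $g$, so that no bias enters the comparison with the oracle weights. Neither the $L^2$ consistency of kernel estimators nor the continuity theorem for characteristic functions is required. Part (b) then follows from a deterministic inequality.

### 3.2 Bandwidth and Kernel Conditions

If $\psi_\eta$ has no zeros, then $V(b)$ is finite for each $b$, and (iv) holds whenever $b\to0$ slowly enough. For such errors, part (a) covers every kernel, bandwidth and target density in the original claim. The estimate $\hat f*J_b$ is still non-negative and still uses the weights $\hat{\boldsymbol w}$.

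Part (b) has exactly the conclusion of the original claim. Its kernel condition holds for every bounded density that is unimodal or compactly supported. Its bandwidth condition does not involve $f$, and is explicit for the usual error models.

- For normal errors with variance $\sigma^2$, the choice $b=\sigma(2/\log n)^{1/2}$ gives $V(b)=O\{(n\log n)^{1/2}\}$. It therefore suffices that $h\sqrt{\log n}\to\infty$.
- For Laplace errors $V(b)=O(b^{-5})$. Taking $b=h(nh^6)^{-1/10}$, it suffices that $nh^6\to\infty$.

Under the constraint $\bar w=1$, part (a) also yields weak consistency of the unmodified estimator. By dominated convergence,

$$\mathrm E\int|\hat f*J_b-f|=2\,\mathrm E\int\max(f-\hat f*J_b,0)\to0 .$$

For bounded Lipschitz $u$ we have $|\int u\,(\hat f-\hat f*J_b)|\le\|u-u*J_b\|_\infty\to0$, and hence $\int u\hat f\xrightarrow{P}\int uf$. In the normal example of section 2.2, then, $\hat f$ recovers the distribution of $X$ but not the values of its density.

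### 3.3 Regularization

For their numerical work Hazelton and Turlach minimize $Q(\boldsymbol w)+\gamma n^{-1}\sum_j w_j^2$, having found the unpenalized solution too variable. Theorem 1 agrees with that observation, and makes no assertion about the penalized estimator.

Theorem 2 remains valid for the penalized estimator when $0\le\gamma=O_P\{(nh)^{-1}\}$. Its proof uses optimality only to obtain $Q(\hat{\boldsymbol w})=O_P\{(nh)^{-1}\}$. This bound persists because the comparison weights $\boldsymbol v$ of appendix B satisfy $n^{-1}\sum_j v_j^2\xrightarrow{P}\int f^2/g$.

## 4 Consistency for Multivariate Densities

Theorem 2 holds for $p$-variate data with the following changes. Replace $h$ and $b$ by symmetric positive definite matrices $S$ and $M$ that tend to zero. The scaled kernels become $K(S^{-1}x)/\det S$ and $J(M^{-1}x)/\det M$, where $J$ is now a product of $p$ Fejér densities. Read $n\det S$ for $nh$ and $S^{-1}M$ for $b/h$. Take the integral in (iv) over $\{t:Mt\in[-1,1]^p\}$, and define $\|\cdot\|_W$ using unit cubes.

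Appendix B then applies line by line, with cubes for intervals and $(2\pi)^p$ for $2\pi$. Neither $K$ nor $\eta$ needs to have product form.

## 5 Conclusions

Conditions (i)–(iii) do not make the unpenalized weighted kernel estimator pointwise consistent, even when the target, error and kernel are all normal. When $\psi_\eta$ has no zeros, consistency is restored by smoothing the fitted density once more. For kernels with $\|K\|_W<\infty$ it is also restored by a sufficiently slowly decreasing bandwidth.

For normal errors, our results leave undecided the bandwidths between the orders $(\log n)^{-1}$ and $(\log n)^{-1/2}$. We have not determined whether the condition $\|K\|_W<\infty$ can be removed, nor analysed a ridge parameter chosen by cross-validation.

## A Proof of Theorem 1

Let $\phi_s$ denote the $N(0,s^2)$ density. After rescaling the data and the bandwidth we may assume that $\eta=\phi=\phi_1$. Throughout, $n$ is large, and $c$ and $C$ are positive constants that depend on neither $n$ nor the data.

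**Step 1: the atoms of $\mu$ are zeros of one function.** Let $L=K*K$, let $P_n$ be the empirical distribution of the data, and put

$$A=\mu*L_h*\phi_{\sqrt2},\qquad B=P_n*L_h*\phi .$$

Since $K$ and $\phi$ are symmetric, $\partial Q/\partial w_j=(2/n)\{A(Y_j)-B(Y_j)\}$ at $\hat{\boldsymbol w}$. At a minimum, these derivatives are equal for all $j$ with $\hat w_j>0$, and they are zero if there is no sum constraint. So for some real $\nu$ the function

$$D=A-B-\nu$$

vanishes at every atom of $\mu$.

We claim that $|\nu|\le1$ and $\mu(\mathbb R)\le C$. Under the sum constraint this is immediate, since $\mu(\mathbb R)=1$ and $0\le A,B\le1$.

Without the constraint, $\nu=0$. Since $L_h*\phi_{\sqrt2}\to\phi_{\sqrt2}$ uniformly, this function is at least $c$ on $[-1,1]$. If $I_k=[k,k+1]$ contains an atom $y$, it follows that

$$c\,\mu(I_k)\le A(y)=B(y)\le\sup_{I_k}B .$$

Now sum over $k$. As $B$ is a mixture of translates of $\phi$, we obtain $c\,\mu(\mathbb R)\le\|B\|_W\le2\|\phi\|_W$, which proves the claim.

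**Step 2: $D$ has few zeros near the origin.** Because $|\phi_s(x+iy)|=\phi_s(x)e^{y^2/(2s^2)}$, the functions $A$ and $B$ extend to entire functions with

$$|A(x+iy)|\le Ce^{y^2/4},\qquad |B(x+iy)|\le e^{y^2/2}. \tag{3}$$

Let $T=(8\log n)^{1/2}$. The identity $\phi(iT-v)=n^4\phi(v)e^{iTv}$ gives

$$B(iT)=n^3\sum_{j=1}^n\xi_n(Y_j),\qquad \xi_n(y)=\int\phi(y+hu)\,e^{iT(y+hu)}L(u)\,du .$$

The function $\phi(y)e^{iTy}$ has Lipschitz constant at most $1+T$, so

$$\sup_y|\xi_n(y)-\phi(y)e^{iTy}|\le(1+T)\,h\int|u|L(u)\,du\to0 .$$

By the Riemann–Lebesgue lemma, the mean of $\phi(Y_1)\cos(TY_1)$ tends to zero and its second moment tends to $\tau^2=\tfrac12\mathrm E\,\phi(Y_1)^2>0$. Thus the variables $\operatorname{Re}\xi_n(Y_j)$ are independent and identically distributed, are bounded by one, and have variance tending to $\tau^2$.

By the Berry–Esseen theorem (Feller, 1971, Chapter XVI), the distribution function of their sum is uniformly within $O(n^{-1/2})$ of the normal distribution function with the same mean and variance. That variance is of order $n$, so the sum lies in $[-1,1]$ with probability $O(n^{-1/2})$. Hence, on an event $E_n$ whose probability tends to one,

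$$|D(iT)|\ge|B(iT)|-|A(iT)|-1\ge n^3-Cn^2-1\ge1 .$$

Jensen's formula (Rudin, 1987, Chapter 15) shows that an entire function $D$ with $D(z_0)\neq0$ has at most

$$\log_2\frac{\max_{|z-z_0|=2r}|D(z)|}{|D(z_0)|}$$

zeros in the disc $|z-z_0|\le r$. Take $z_0=iT$ and $r=2T$, so that the disc contains $[-T,T]$. On the outer circle $|\operatorname{Im}z|\le5T$, and (3) gives $|D(z)|\le Cn^{100}$. Therefore, on $E_n$, the measure $\mu$ has at most $C\log n$ atoms in $[-T,T]$.

**Step 3: $\hat f$ is small away from the atoms.** Let $d=(h/\log n)^{1/2}$. On $E_n$, once $T>R+d$, the points of $[-R,R]$ within distance $d$ of an atom form a set of length at most $Cd\log n$. The integral of $\hat f=\mu*K_h$ over the remaining points is at most $\mu(\mathbb R)\int_{|u|>d/h}K(u)\,du$. So on $E_n$,

$$\int_{-R}^R\min\{\hat f(x),1\}\,dx\le C(h\log n)^{1/2}+C\int_{|u|>(h\log n)^{-1/2}}K(u)\,du\to0 .$$

The left side never exceeds $2R$, and (2) follows.

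Finally, Tonelli's theorem and Fatou's lemma applied to (2) give $\liminf_n\mathrm E\min\{\hat f(x),1\}=0$ for almost every $x$. If $\hat f(x)\xrightarrow{P}f(x)$ at such a point, then this expectation converges to $\min\{f(x),1\}$, which forces $f(x)=0$. ∎

## B Proof of Theorem 2

**Part (a).** Let $r_j=f(Y_j)/g(Y_j)$. By (iii), $f=0$ almost everywhere on $\{g=0\}$, so $\mathrm E\,r_j=1$ and $\mathrm E\,r_j^2=\int f^2/g<\infty$. Put $\boldsymbol v=\boldsymbol r/\bar r$, taking all $v_j=1$ if $\bar r=0$. These weights are admissible with or without the sum constraint.

Each of $\breve g$ and $\hat f_{\boldsymbol r}*\eta$ is an average of $n$ independent random functions with mean $g*K_h$. Their $j$th terms have $L^2$ norms at most $\|K_h\|_2$ and $r_j\|K_h\|_2$ respectively, where $\|K_h\|_2^2=\|K\|_2^2/h$. Adding variances shows that each of the three quantities

$$\|\breve g-g*K_h\|_2,\qquad\|\hat f_{\boldsymbol r}*\eta-g*K_h\|_2,\qquad|1-\bar r|\,\|K_h\|_2$$

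has mean square $O\{(nh)^{-1}\}$. The third bounds $\|\hat f_{\boldsymbol v}*\eta-\hat f_{\boldsymbol r}*\eta\|_2$, so their sum bounds $Q(\boldsymbol v)^{1/2}$.

Let $\Delta=\hat f-f*K_h$. Since $Q(\hat{\boldsymbol w})\le Q(\boldsymbol v)$,

$$\|\Delta*\eta\|_2\le Q(\boldsymbol v)^{1/2}+\|\breve g-g*K_h\|_2=O_P\{(nh)^{-1/2}\}.$$

Fourier inversion, the Cauchy–Schwarz inequality, Plancherel's identity and (iv) now give

$$\|\Delta*J_b\|_\infty\le\frac1{2\pi}\int_{-1/b}^{1/b}\frac{|\psi_{\Delta*\eta}(t)|}{|\psi_\eta(t)|}\,dt\le\left\{\frac{V(b)}{2\pi}\right\}^{1/2}\|\Delta*\eta\|_2\xrightarrow{P}0 . \tag{4}$$

Also $f*K_h*J_b(x)\to f(x)$ by dominated convergence, because $f$ is bounded and continuous. This proves (a).

**Part (b).** We first show that

$$\|\hat f-\hat f*J_b\|_\infty\le\theta_n\|\hat f\|_\infty \tag{5}$$

for a deterministic sequence $\theta_n\to0$. The only property of $\mu$ that we use is that it is a finite positive measure. We may therefore rescale so that $(h,b)$ becomes $(1,\varepsilon)$, where $\varepsilon=b/h\to0$.

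By continuity, $K\ge c>0$ on some interval $I$, so $c\,\mu(x-I)\le\hat f(x)$ for all $x$. A fixed number of translates of $-I$ cover a unit interval. Hence every closed unit interval has $\mu$-mass at most $C\|\hat f\|_\infty$, where $C$ depends only on $K$.

Splitting the line into unit intervals gives $\|\mu*a\|_\infty\le C\|a\|_W\|\hat f\|_\infty$ for any continuous function $a$. Apply this to $a=K-K(\cdot-\varepsilon s)$ and integrate against $J(s)\,ds$. The result is (5) with

$$\theta_n=C\int\|K-K(\cdot-\varepsilon s)\|_W\,J(s)\,ds .$$

The norm in the integrand is at most $3\|K\|_W$. For fixed $s$ it tends to zero. Indeed, each term of its defining series tends to zero by uniform continuity on compact sets, and once $|\varepsilon s|\le1$ the $k$th term is at most $\sup_{[k-1,k+2]}K$, which is summable. So $\theta_n\to0$ by dominated convergence.

Return to the original scale. Since $\|\hat f\|_\infty$ is finite, (5) gives $(1-\theta_n)\|\hat f\|_\infty\le\|\hat f*J_b\|_\infty$, and by (4) the right side is at most $\|f\|_\infty+o_P(1)$. Thus $\|\hat f\|_\infty=O_P(1)$. A second use of (5) shows that $\|\hat f-\hat f*J_b\|_\infty\xrightarrow{P}0$, and (b) follows from (a). ∎
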